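\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{myremark}{Remark}
\newtheorem{mytheo}{Theorem}
\newtheorem{myprop}{Proposition}
\newtheorem{myproperty}{Property}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}

\begin{document}

\title{Narrow R3Nets: Random Orthogonal Weights, Optimal Width and Discrimination at Every Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study R3Net, a chain of $L$ blocks made of random weights, a sign splitter and rectified linear units (ReLU). Its existing guarantees need widths that double in every block, and allow squared distances to shrink by $2^{-L}$. We show that with tied random orthogonal weights, a width $O(\nu\log(em/\nu))$ independent of depth is enough for all $\nu$-sparse inputs in $\R^m$. For any fixed $\delta>0$ and at every depth, squared distances grow by at most $1+\delta$ and retain at least a fraction $L^{-2-\delta}/8$. At width $O(\nu\log(emL/\nu))$ the network reproduces, with small relative error, every output angle of an infinitely wide Gaussian ReLU network, as well as its discrimination constant $9\pi^2/(4L^2)$. No map reproduces these angles with a smaller order of width. Comparable guarantees for random ReLU networks have required widths polynomial in $L$. For the original R3Net with uniformly random orthonormal weights, we replace $2^{-L}$ by the sharp order $L^{-2}$.
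\end{abstract}

\section{Introduction}
The features computed by a deep network are useful only if they respect the geometry of the data. A small perturbation of the input should not move them far, a requirement that trained networks often violate \cite{szegedy}. At the same time, different inputs should stay apart. Networks with random weights are a natural setting in which to study the two requirements together \cite{giryes}. Venkitaraman, Javid and Chatterjee \cite{r3net} introduced R3Net, in which a sign splitter precedes each ReLU, as in the concatenated ReLU of \cite{shang}. Their main theorem states that $L$ blocks multiply the squared distance between sparse inputs by a factor between $\prod_l\kappa_l(1-\delta_l)$ and $\prod_l(1+\delta_l)$. The $\delta_l$ are restricted isometry constants, which vanish for orthonormal weights, and the $\kappa_l\in(0,1]$ depend on the inputs. The uniform bound $\kappa_l\geq1/2$ was given in \cite{hnf}. These estimates deteriorate exponentially with depth, and their hypotheses force exponentially growing widths.

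More is known for ordinary ReLU networks with independent Gaussian weights. At infinite width they are described by the iterated arc-cosine kernel \cite{cho}, under which angles decay like $3\pi/L$ \cite{hayou}. Finite-width estimates that are uniform over the inputs have been proved for expanding networks \cite{hand} and for widths that grow at least linearly with depth \cite{buchanan,cocola,dirksen}. The closest work is that of Matzberger and Prochno \cite{mp}. They show that the lower Lipschitz constant at infinite width is asymptotic to $3\pi/(2L)$. They obtain recovery with noise amplification $O(L)$ at hidden width of order $kL^3\log(eL)$, where $k$ is the width of the first layer. They also show that a Gaussian network of width $n$ with $\sqrt n\ll L\ll n$ does not reproduce the kernel distance even for one pair of inputs. For orthogonal weights, a kernel approximation for one layer and one pair of inputs is proved in \cite{martens}.

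In this article we show that R3Net attains the infinite-width geometry at a width logarithmic in $L$, and remains polynomially discriminative at a width independent of $L$ (Theorem~\ref{th:main}). We keep the architecture and the Gaussian first block of \cite{r3net}, and draw the later weights among the matrices that preserve the norm of a sign-split vector. Some change of distribution is unavoidable, since independent Gaussian weights have exponential distortion at fixed width (Remark~\ref{rem:gauss}). Up to rotations, the resulting blocks are the norm-preserving MaxMin layers of \cite{oplu,anil}, so our contribution is their analysis. We prove that the width is optimal in order, and we also sharpen the orthonormal theorem of \cite{r3net} without changing its model (Theorem~\ref{th:ortho}).

\subsection{Notation}
We write $\|\cdot\|$ for the $\ell_2$ norm, $z(i)$ for a component of $z$, $z_{\M}$ for its restriction to an index set $\M$, and $\odot$ for the component-wise product. We put $z_\pm=\max(\pm z,0)$. With the ReLU $g$ and the sign splitter $V_n=[I_n,-I_n]^\top$, let
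\[
\sigma(z)\triangleq g(V_nz)=(z_+,z_-)\in\R^{2n}.
\]
An R3Net computes $\bar y^{(l)}=\sigma(W^{(l)}\bar y^{(l-1)})$ from $\bar y^{(0)}=x$. The width of a block is the number of rows of $W^{(l)}$. For nonzero vectors at angle $\theta\in[0,\pi]$, we set $s(q_1,q_2)=1-\cos\theta$. A Haar matrix is a uniformly distributed orthogonal matrix. The letters $C,c$ denote positive absolute constants that may change from line to line.

We use two standard facts about a uniform unit vector $w\in\R^n$ and a set $\M$ of $j$ indices. First, if $j\leq n-2$, then $w_\M$ has density at most $(n/2\pi)^{j/2}$. Second, $\|w_\M\|^2$ has the $\mathrm{Beta}(j/2,(n-j)/2)$ law, so that for integers $0\le k<j/2$,
\begin{equation}\label{eq:beta}
\E\|w_\M\|^{-2k}=\prod_{i=1}^k\frac{n-2i}{j-2i}.
\end{equation}

\section{Robustness and discrimination at large depth}
Following \cite{r3net}, we look for constants $A$ and $B$ such that
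\begin{equation}\label{eq:AB}
A\|x_1-x_2\|^2\leq\|\bar y_1^{(L)}-\bar y_2^{(L)}\|^2\leq B\|x_1-x_2\|^2
\end{equation}
for all admissible inputs. Here $B$ measures noise robustness and $A$ measures discrimination. Our reference is the infinitely wide Gaussian network. By \cite{cho}, each of its layers preserves norms and maps $s=1-\cos\theta$ to
\[
\Phi(s)\triangleq s-\frac{\sin\theta-\theta\cos\theta}{\pi}.
\]
Writing $\Phi^L$ for the $L$-fold composition, its squared output distance is
\[
D_L(q_1,q_2)\triangleq(\|q_1\|-\|q_2\|)^2+2\|q_1\|\|q_2\|\,\Phi^L(s(q_1,q_2)),
\]
where the last term is zero if one of the vectors vanishes. We put $A_L=\Phi^L(2)/2$. It is convenient to use the variable $u=s^{-1/2}\geq1/\sqrt2$, in which $\Phi$ becomes $T(u)\triangleq\Phi(u^{-2})^{-1/2}$. The next facts are essentially known \cite{hayou,mp}. We prove them in the form that we need.

\begin{myproperty}\label{pr:phi}
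The map $\Phi$ is increasing and concave, $s/2\leq\Phi(s)\leq s$, and
\begin{gather}
|\log\Phi(s)-\log\Phi(s')|\leq|\log s-\log s'|,\label{eq:loglip}\\
A_L\|q_1-q_2\|^2\leq D_L(q_1,q_2)\leq\|q_1-q_2\|^2,\label{eq:DL}
\end{gather}
with equality on the left of \eqref{eq:DL} when $q_2=-q_1$. Moreover $0\leq T'\leq1$, and with $\gamma=\sqrt2/(3\pi)>0.15$,
\begin{equation}\label{eq:T}
\gamma L\leq T^L(u)-u\leq0.3L .
\end{equation}
Finally, $A_L\geq(1+L/2)^{-2}$ and $L^2A_L\to9\pi^2/4$.
\end{myproperty}
\begin{proof}
We have $\Phi(0)=0$, $\Phi(2)=1$ and $\Phi'(s)=1-\theta/\pi$. Hence every $\Phi^L$ is increasing and concave, and $\Phi^L(s)/s$ is nonincreasing. This gives the claims up to \eqref{eq:DL}.

Next, $s=\int_0^\theta\sin\varphi\,d\varphi$ and $\pi(s-\Phi(s))=\int_0^\theta\varphi\sin\varphi\,d\varphi$. Since $\sin\varphi/\varphi$ decreases, the mean of $\varphi$ on $[0,\theta]$ under the weight $\sin\varphi$ is at most its mean $2\theta/3$ under the weight $\varphi$. Therefore
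\[
(\Phi(s)/s)^{3/2}\geq(1-2\theta/(3\pi))^{3/2}\geq1-\theta/\pi,
\]
and $T'(u)=\Phi'(s)(s/\Phi(s))^{3/2}\in[0,1]$. Thus $T(u)-u$ decreases from the value $1-1/\sqrt2$. Its limit is $\gamma$, because $s\sim\theta^2/2$ and $s-\Phi(s)\sim\theta^3/(3\pi)$ as $\theta\to0$. The remaining claims follow by iteration and from $A_L=(\sqrt2\,T^L(1/\sqrt2))^{-2}$.
\end{proof}

\section{Single Block Construction}

\subsection{Restricted isometry: A limitation}
A vector $\sigma(z)\in\R^{2n}$ typically has $n$ nonzero components. Every vector of $\R^{2n}$ is a difference of two $n$-sparse vectors. A matrix that nearly preserves all distances between $n$-sparse vectors, as assumed in \cite{r3net}, is therefore injective and has at least $2n$ rows. To keep the width constant we ask for something else, namely that norms be preserved exactly.

\subsection{Norm-preserving weights}
\begin{myproperty}\label{pr:tied}
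A matrix $W\in\R^{n\times2n}$ satisfies $\|W\sigma(z)\|=\|z\|$ for all $z$ if and only if $W=O[I_n,S]$, where $O$ is orthogonal and $S$ is diagonal with entries $\pm1$.
\end{myproperty}
\begin{proof}
Each component of $[I_n,S]\sigma(z)$ is $|z(i)|$ or $z(i)$, which proves sufficiency. Conversely, $W\sigma$ is linear on each orthant. Choosing one column from each pair $(i,n+i)$ must therefore give an orthonormal basis. The first $n$ columns form $O$, and exchanging column $i$ for column $n+i$ shows that these two agree up to sign.
\end{proof}

We take $n$ even and make the balanced choice
\[
S=\mathrm{diag}(I_{n/2},-I_{n/2}),\qquad U=[I_n,S],\qquad h(z)\triangleq U\sigma(z).
\]
Both $F=\sigma$ and $F=h$ are positively homogeneous and preserve norms. Checking one component at a time gives
\begin{equation}\label{eq:loss}
\|F(z_1)-F(z_2)\|^2=\|z_1-z_2\|^2-2\sum_{i}\omega_i\,\big(z_1(i)z_2(i)\big)_-,
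\end{equation}
where $\omega_i=1$ for $\sigma$ and $\omega_i=1+S_{ii}$ for $h$. In both cases $\sum_i\omega_i=n$ and $F$ is $1$-Lipschitz. Statements involving only $\sigma$ will not need $n$ to be even.

\begin{myremark}[Choice of $S$]
The choice $S=-I_n$ is the ``looks linear'' initialization of \cite{balduzzi}. It satisfies \eqref{eq:AB} trivially, because all hidden nonlinearities cancel and the chain reduces to one block. The balanced choice is the one that has the kernel $\Phi$ of independent Gaussian weights. The map $h$ differs from the MaxMin activation \cite{oplu,anil} by fixed orthogonal maps on both sides.
\end{myremark}

\subsection{Input-output relation}
The rows of a Haar matrix are dependent. We handle this with a Brascamp--Lieb inequality of Barthe, Cordero-Erausquin, Ledoux and Maurey \cite{bcelm}, which extends the spherical inequality of \cite{cll}. We include its short heat-flow proof.

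\begin{myproperty}\label{pr:BL}
Let $o_1,\dots,o_n$ be the rows of a uniform element of $SO(n)$, $n\geq3$. For positive continuous functions $\phi_i$,
\[
\E\prod_i\phi_i(o_i)\leq\prod_i\big(\E\,\phi_i(o_i)^2\big)^{1/2}.
\]
\end{myproperty}
\begin{proof}
Let $X_{ij}$ be the vector field that rotates rows $i$ and $j$. The heat flow of the bi-invariant Laplacian $\Delta=\sum_{i<j}X_{ij}^2$ maps functions of $o_i$ to functions of $o_i$. Define $v_i$ by $e^{2v_i}=e^{t\Delta}\phi_i^2$. Then $\partial_tv_i=\Delta v_i+2|\nabla v_i|^2$, and $X_{ij}v_k=0$ for $k\notin\{i,j\}$. Integration by parts gives
\[
\frac{d}{dt}\E\,e^{\sum_kv_k}=\E\Big[e^{\sum_kv_k}\sum_{i<j}(X_{ij}v_i-X_{ij}v_j)^2\Big]\geq0 .
\]
Now compare $t=0$ with $t\to\infty$.
\end{proof}

The next estimate rests on the fact that the relative fluctuation of $s$ in one block has variance $O(\theta/n)$. The fluctuations therefore fade as the two vectors approach each other.

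\begin{myprop}\label{prop:block}
There is a constant $C_1$ with the following property. Let $q_1\neq q_2$ be unit vectors in $\R^n$, let $O$ be Haar, and let $F\in\{\sigma,h\}$. Put $s=s(q_1,q_2)$, $s'=s(F(Oq_1),F(Oq_2))$, $u=s^{-1/2}$ and $u'=s'^{-1/2}$. If $p\geq1$ and $\beta\triangleq C_1p/n\leq0.1$, then $\E s'=\Phi(s)$ and
\[
\E\Big(\frac{u'}{T(u)+\beta}\Big)^p\leq1,\qquad \E\Big(\frac{T(u)-\beta}{u'}\Big)^p\leq1 .
\]
\end{myprop}
\begin{proof}
Taking $C_1$ large makes $n$ large and $p/n$ small. Write $Oq_{1,2}=\cos(\theta/2)a\pm\sin(\theta/2)b$, where $(a,b)$ is distributed as the first two columns of a uniform element of $SO(n)$. By \eqref{eq:loss},
\[
s'=s(1-\ell),\qquad\ell=\sum_i\ell_i,\qquad\ell_i=\frac{\omega_i}{2}\big(b(i)^2-a(i)^2\cot^2(\theta/2)\big)_+ .
\]

\emph{Step 1: mean and exponential moments.} Write $(a(i),b(i))=r(\cos\varphi,\sin\varphi)$. The angle $\varphi$ is uniform and independent of $r$. Also $\E r^2=2/n$ and $\E r^{2j}\leq j!(2/n)^j$. The product of the $i$'th components of $Oq_1$ and $Oq_2$ is $r^2(\cos2\varphi+\cos\theta)/2$. Its negative part has mean $(\sin\theta-\theta\cos\theta)/(\pi n)$, which proves $\E s'=\Phi(s)$.

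We have $0\le\ell_i\leq r^2$, and $\ell_i$ vanishes unless $\varphi$ lies in a set of probability $\theta/\pi$. Hence $\E\ell_i^j\leq\theta j!(2/n)^j$. For $|\lambda|\leq n/8$ this gives
\[
\log\E e^{2\lambda(\ell_i-\E\ell_i)}\leq\theta\sum_{j\geq2}(4|\lambda|/n)^j\leq32\theta\lambda^2/n^2 .
\]
Let $X=1-s'/\Phi(s)=(\ell-\E\ell)/(1-\E\ell)$, so that $\E X=0$ and $u'/T(u)=(1-X)^{-1/2}$. Each $\ell_i$ depends on one row, and $\E\ell\leq1/2$. Property~\ref{pr:BL} yields
\begin{equation}\label{eq:mgf}
\E e^{\lambda X}\leq\exp(64\theta\lambda^2/n),\qquad|\lambda|\leq n/16 .
\end{equation}

\emph{Step 2: near collisions.} Let $\mathcal B$ be the event $1-X<1/400$. Put $I=\{i:\omega_i\leq1\}$ and $Y_i=\|b_{I\setminus\{i\}}\|^2$. Then $|I|\geq n/2$ and
\[
1-X\geq1-\ell\geq\sum_j(1-\omega_j/2)b(j)^2\geq Y_i/2\quad\text{for every }i.
\]
Given $b$, the variable $a(i)$ is $\sqrt{1-b(i)^2}$ times a component of a uniform unit vector of $\R^{n-1}$, and $1-b(i)^2\geq Y_i$. Since $\ell_i>0$ requires $|a(i)|<\tan(\theta/2)$, the density bound gives $\Pr(\ell_i>0\mid b)\leq\theta\sqrt{n/Y_i}$ for $\theta\leq1$. For $\theta>1$ this inequality is trivial.

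Let $k=\lfloor n/8\rfloor\geq2p$. By \eqref{eq:beta}, $\E Y_i^{-k}\leq5^k$. On $\mathcal B$ some $\ell_i$ is positive, so
\begin{align*}
\E\big[(1-X)^{-p/2};\mathcal B\big]&\leq\theta\sqrt n\,2^{p/2}\sum_i\E\big[Y_i^{-p};Y_i<1/200\big]\\
&\leq\theta n^{3/2}2^{p/2}200^{p-k}5^k\leq\theta n^{3/2}2^{-k}\leq\theta/n .
\end{align*}

\emph{Step 3: moments of $u'$.} For $x\leq399/400$, Taylor's formula gives
\[
(1-x)^{-p/2}\leq1+px/2+p^2x^2e^{1000p|x|}\leq px/2+\cosh(Cpx).
\]
The right side is also positive for larger $x$. Step 2 and \eqref{eq:mgf} therefore give
\[
\E(1-X)^{-p/2}\leq\E\cosh(CpX)+\theta/n\leq\exp(C\theta p^2/n).
\]
The same bound holds for $\E(1-X)^{p/2}\leq\E e^{-pX/2}$. Finally, $T(u)\geq1$ and $\theta T(u)\leq\sqrt2\,\theta u=\theta/\sin(\theta/2)\leq\pi$. For $C_1$ large we conclude that
\[
\exp(C\theta p/n)\leq\frac{T(u)+\beta}{T(u)}\leq\frac{T(u)}{T(u)-\beta},
\]
and both claims follow.
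\end{proof}

\section{Block Chain Construction}
Let $O_1,O_2,\dots$ be independent $n\times n$ Haar matrices. The R3Net with $W^{(1)}=O_1$ and $W^{(l)}=O_lU$ for $l\geq2$ computes
\[
z^{(1)}(q)=O_1q,\qquad z^{(l)}(q)=O_l\,h(z^{(l-1)}(q)),\qquad f_L(q)\triangleq\sigma(z^{(L)}(q)).
\]
All these maps are $1$-Lipschitz, norm preserving and positively homogeneous. In particular, with $\hat q=q/\|q\|$,
\begin{equation}\label{eq:polar}
\|f_L(q_1)-f_L(q_2)\|^2=(\|q_1\|-\|q_2\|)^2+\|q_1\|\|q_2\|\,\|f_L(\hat q_1)-f_L(\hat q_2)\|^2 .
\end{equation}
It is thus enough to study unit vectors. We treat one fixed pair, then all very close pairs, and then all pairs.

\subsection{A fixed pair of inputs}
\begin{myprop}\label{prop:pair}
Let $n\geq C$ and $t\geq1$, and let $q_1\neq q_2$ be unit vectors. With probability at least $1-2Le^{-t}$,
\[
\Big|\log\frac{\|f_L(q_1)-f_L(q_2)\|^2}{D_L(q_1,q_2)}\Big|\leq C\big(\sqrt{t/n}+t/n\big).
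\]
\end{myprop}
\begin{proof}
The chain consists of $L-1$ steps with $F=h$ and one step with $F=\sigma$. Let $u_0,\dots,u_L$ be the successive values of $u$. The ratio in the statement equals $(T^L(u_0)/u_L)^2$.

Take $p=\min(\sqrt{nt},n/(10C_1))$, $\beta=C_1p/n$ and $T_\pm=T\pm\beta$. By Property~\ref{pr:phi}, $0\le uT_\pm'(u)\leq u\leq T_\pm(u)$. So $T_\pm$ maps $[1/\sqrt2,\infty)$ into itself, $T_\pm$ is nondecreasing, and $T_\pm(u)/u$ is nonincreasing. Consequently
\[
T_\pm(u)/T_\pm(w)\leq\max(1,u/w).
\]
Put $w_l=T_+^l(u_0)$ and $\xi_l=u_l/T_+(u_{l-1})$. Then $u_l/w_l\leq\xi_l\max(1,u_{l-1}/w_{l-1})$, and by induction
\[
u_L/w_L\leq\max_{1\leq j\leq L}\xi_j\xi_{j+1}\cdots\xi_L .
\]
By Proposition~\ref{prop:block} and successive conditioning, each product has $p$'th moment at most one. Markov's inequality gives $u_L\leq e^{t/p}T_+^L(u_0)$ outside an event of probability $Le^{-t}$. The same argument for $T_-^l(u_0)/u_l$, with $\xi_l=T_-(u_{l-1})/u_l$, gives $u_L\geq e^{-t/p}T_-^L(u_0)$ outside another such event.

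Since $T$ is $1$-Lipschitz, \eqref{eq:T} gives
\[
|T_\pm^L(u_0)-T^L(u_0)|\leq\beta L\leq(\beta/\gamma)\,T^L(u_0),
\]
where $\beta/\gamma\leq2/3$. Hence $|\log(u_L/T^L(u_0))|\leq t/p+C\beta$, which proves the claim.
\end{proof}

\subsection{Close pairs of inputs}
A net cannot control the relative error of pairs that are closer than its mesh. As in \cite{allenzhu,buchanan,dirksen}, we count the neurons that can change sign and express output differences through diagonal matrices. Here only $O(d)$ neurons of the whole network are involved, and all the others preserve distance exactly.

Let $E\subset\R^n$ be a fixed subspace of dimension $d\geq1$, where $n\geq C_0d$ for a large constant $C_0$. Let $R\geq nL/d$ and $\Lambda=(d/n)\log R$. For each of the finitely many constants $C$ that occur below, a large enough $C_0$ ensures
\begin{equation}\label{eq:R}
R\geq C_0L,\qquad1/R\leq\Lambda,\qquad\exp\big(C(\sqrt\Lambda+\Lambda)\big)\leq R .
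\end{equation}
Fix an $R^{-8}$-net $\N$ of the unit sphere of $E$ with $|\N|\leq(3R^8)^d\leq R^{9d}$.

\begin{myprop}\label{prop:close}
With probability at least $1-2R^{-3d}$, all unit vectors $q_1,q_2\in E$ with $\|q_1-q_2\|\leq R^{-4}$ satisfy
\[
\|f_L(q_1)-f_L(q_2)\|\geq e^{-C\Lambda}\|q_1-q_2\| .
\]
\end{myprop}
\begin{proof}
\emph{Step 1: few signs change.} A neuron is a pair $(l,i)$ with $l\leq L$ and $i\leq n$. Call it small for $q_0\in\N$ if the $i$'th component of $z^{(l)}(q_0)$ has magnitude at most $R^{-2}/\sqrt n$. The vectors $z^{(1)}(q_0),\dots,z^{(L)}(q_0)$ are independent and uniform on the sphere. By the density bound, $12d$ given neurons are all small with probability at most $R^{-24d}$. There are at most $(enL/(12d))^{12d}\leq R^{12d}$ such sets. Outside an event of probability $R^{-3d}$, every $q_0\in\N$ thus has fewer than $12d$ small neurons.

Given $q_1,q_2$ as in the statement, choose $q_0\in\N$ within $R^{-3}$ of both. Then $\|z^{(l)}(q_j)-z^{(l)}(q_0)\|\leq R^{-3}$ for $j=1,2$. In each block, at most $nR^{-2}$ neurons that are not small have different signs at $q_j$ and $q_0$. Over all blocks this makes at most $nLR^{-2}\leq d$ neurons. Hence there is a set $\M$ of exactly $14d$ neurons outside which $q_0,q_1,q_2$ produce the same nonzero signs.

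\emph{Step 2: linearization.} For $\tau\in[0,1]^n$, let $G_\tau w=(\tau\odot w,(\tau-1)\odot w)$. For any $z_1,z_2$ we have $\sigma(z_1)-\sigma(z_2)=G_\tau(z_1-z_2)$ for some $\tau$. We may take $\tau(i)=1$ where both components are positive and $\tau(i)=0$ where both are negative. The matrix $UG_\tau$ is diagonal, with entries $2\tau(i)-1$ or $1$. Thus $G_\tau$ and $UG_\tau$ have operator norm at most one, they are $2$-Lipschitz in $\tau$ for the maximum norm, and
\begin{equation}\label{eq:keep}
\min\big(\|G_\tau w\|^2,\|UG_\tau w\|^2\big)\geq\sum_{i:\,\tau(i)\in\{0,1\}}w(i)^2 .
\end{equation}
Take any $q_0\in\N$, any set $\M$ of $14d$ neurons and any $\tau\in[0,1]^\M$. Extend $\tau$ to the other neurons by the value $1$ where $q_0$ produces a positive sign and $0$ elsewhere. With $\tau_l$ the part of $\tau$ in block $l$, define
\[
J(q_0,\M,\tau)=G_{\tau_L}O_L\;UG_{\tau_{L-1}}O_{L-1}\cdots UG_{\tau_1}O_1 .
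\]
By Step 1, $f_L(q_1)-f_L(q_2)=J(q_1-q_2)$ for a matrix $J$ of this form. It remains to bound all such matrices from below on $E$.

\emph{Step 3: a union bound.} Fix $q_0$, $\M$, $\tau\in[0,1]^\M$ and a unit vector $v$, all nonrandom. Let $\M_l$ be the part of $\M$ in block $l$. In the product $Jv$, the vector to which $O_l$ is applied depends only on $O_1,\dots,O_{l-1}$. Given these matrices, the direction $w$ of its image is uniform. By \eqref{eq:keep}, block $l$ multiplies the norm by at least $\|w_{\M_l^c}\|$, whatever the signs at $q_0$ are. For $k=\lfloor n/8\rfloor$, \eqref{eq:beta} and $|\M_l|\leq n/2$ give
\[
\E\|w_{\M_l^c}\|^{-2k}\leq(1+4|\M_l|/n)^k\leq e^{|\M_l|/2}.
\]
Hence $\E\|Jv\|^{-2k}\leq e^{7d}$.

Now let $q_0$ and $v$ range over $\N$, let $\M$ range over its at most $R^{14d}$ values, and let $\tau$ range over a grid of mesh $R^{-8}$ with at most $R^{126d}$ points. There are at most $R^{158d}$ choices. By Markov's inequality, outside an event of probability $R^{-3d}$, all of them satisfy
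\[
\|Jv\|\geq R^{-85d/k}\geq e^{-C\Lambda}\geq1/R .
\]
Rounding an arbitrary $\tau$ to the grid and an arbitrary unit vector $v\in E$ to $\N$ changes $Jv$ by at most $(2L+1)R^{-8}\leq R^{-7}$. By \eqref{eq:R}, this only changes the constant in $e^{-C\Lambda}$.
\end{proof}

\subsection{All pairs of inputs}
\begin{mytheo}\label{th:sub}
Let $E\subset\R^n$ be a fixed subspace of dimension $d\geq1$, with $n\geq C_0d$ even, and let $t\geq0$. With probability at least $1-e^{-t}$, for all $L\geq1$ and all $q_1,q_2\in E$,
\[
e^{-\varepsilon_L}D_L(q_1,q_2)\leq\|f_L(q_1)-f_L(q_2)\|^2\leq e^{\varepsilon_L}D_L(q_1,q_2),
\]
where
\[
\varepsilon_L=C\big(\sqrt{\Lambda_L}+\Lambda_L\big),\qquad\Lambda_L=\frac{t+d\log(nL/d)}{n}.
\]
The statement for $L=1$ also holds for odd $n$.
\end{mytheo}
\begin{proof}
Fix $L$ and take $R=(nL/d)e^{t/d}$, so that $\Lambda=\Lambda_L$. Apply Proposition~\ref{prop:close}. Apply also Proposition~\ref{prop:pair}, with $22d\log R$ in place of $t$, to all pairs of distinct points of $\N$. The total failure probability is at most $2R^{-3d}+2LR^{-4d}\leq3R^{-3d}$. Its sum over $L\geq1$ is at most $e^{-t}$. By \eqref{eq:polar} we may assume that $q_1,q_2$ are distinct unit vectors. Then $u=\sqrt2/\|q_1-q_2\|$ and $D_L=2/T^L(u)^2$.

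Suppose that $\|q_1-q_2\|\leq R^{-4}$. By \eqref{eq:T} and \eqref{eq:R}, $D_L/\|q_1-q_2\|^2\geq(1+L/u)^{-2}\geq e^{-\Lambda}$. Both $D_L$ and $\|f_L(q_1)-f_L(q_2)\|^2$ therefore lie between $e^{-C\Lambda}\|q_1-q_2\|^2$ and $\|q_1-q_2\|^2$, as required.

Otherwise, let $q_1',q_2'$ be nearest points of $\N$. Their distance is within a factor $1\pm2R^{-4}$ of $\|q_1-q_2\|$. By \eqref{eq:loglip}, the values of $\log D_L$ for the two pairs differ by at most $CR^{-4}$. By \eqref{eq:T}, $D_L(q_1',q_2')^{1/2}\geq R^{-5}$. Proposition~\ref{prop:pair} and \eqref{eq:R} then give $\|f_L(q_1')-f_L(q_2')\|\geq R^{-6}$. Since $f_L$ is $1$-Lipschitz, the output distances of the two pairs agree within a factor $1\pm2R^{-2}$. As $1/R\leq\Lambda$, the estimate for $(q_1',q_2')$ passes to $(q_1,q_2)$.
\end{proof}

The proof is unchanged if the last $\sigma$ is replaced by $h$. Theorem~\ref{th:sub} therefore also describes MaxMin networks with Haar weights. We now come to the main result.

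\begin{mytheo}\label{th:main}
There are constants $C_2,C_3,c>0$ with the following property. Let $1\leq\nu\leq m$ and $0<\delta\leq1/2$, and build an R3Net as follows.
\begin{enumerate}
\item[(a)] All blocks have the same even width $n\geq C_3\,\delta^{-2}\nu\log\big(em/(\nu\delta)\big)$.
\item[(b)] The weights are independent. The matrix $W^{(1)}\in\R^{n\times m}$ has independent Gaussian entries of mean zero and variance $1/n$, and $W^{(l)}=O_lU$ with $O_l$ Haar for $l\geq2$.
\end{enumerate}
Put
\[
\eta_L=C_2\Big(\sqrt{\frac{\nu\log L}{n}}+\frac{\nu\log L}{n}\Big).
\]
With probability at least $1-3e^{-c\delta^2n}$, for all $L\geq1$ and all $\nu$-sparse $x_1,x_2\in\R^m$,
\begin{equation}\label{eq:main}
(1-\delta)e^{-\eta_L}A_L\|x_1-x_2\|^2\leq\|\bar y_1^{(L)}-\bar y_2^{(L)}\|^2\leq(1+\delta)\|x_1-x_2\|^2,
\end{equation}
and, for nonzero inputs,
\begin{equation}\label{eq:angle}
e^{-\delta-\eta_L}\Phi^L(s(x_1,x_2))\leq s(\bar y_1^{(L)},\bar y_2^{(L)})\leq e^{\delta+\eta_L}\Phi^L(s(x_1,x_2)).
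\end{equation}
The lower constant in \eqref{eq:main} is at least $L^{-2-\delta}/8$ at every depth. Moreover, $\eta_L\leq\delta$ whenever $n\geq C_3\,\delta^{-2}\nu\log\big(emL/(\nu\delta)\big)$.
\end{mytheo}
\begin{proof}
By rotation invariance we may write $W^{(1)}=O_1P$, where $P$ has the law of $W^{(1)}$ and is independent of all $O_l$. Then $\bar y^{(L)}=f_L(Px)$. Let $d=\min(2\nu,m)$. By the restricted isometry property of Gaussian matrices \cite[Theorem 9.2]{fr}, condition (a) implies that with probability at least $1-2e^{-c\delta^2n}$,
\begin{equation}\label{eq:rip}
\big|\|Px\|^2-\|x\|^2\big|\leq\tfrac{\delta}{10}\|x\|^2\quad\text{for all $d$-sparse }x .
\end{equation}
Fix such a $P$. Apply Theorem~\ref{th:sub} to the image of each $d$-dimensional coordinate subspace, with $t=2\nu\log(em/\nu)+c\delta^2n$. There are at most $(em/\nu)^{2\nu}$ such subspaces, so the failure probability is at most $e^{-c\delta^2n}$. Any two $\nu$-sparse vectors lie in one of them.

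For $C_3$ large, (a) gives $t+d\log(n/d)\leq2c\delta^2n$, because $(\log x)/x$ decreases for $x\geq e$. Hence $\Lambda_L\leq2c\delta^2+2\nu(\log L)/n$. For $c$ small and $C_2$ large, it follows that $\varepsilon_L\leq\delta/2+\eta_L$. The lower bound in \eqref{eq:main} now follows from \eqref{eq:DL} and \eqref{eq:rip}. The upper bound holds because $f_L$ is $1$-Lipschitz.

A linear map of a plane with condition number $\kappa$ induces a map of the unit circle with derivative between $1/\kappa$ and $\kappa$ in magnitude. It changes angles by a factor at most $\kappa$, and so changes $s=2\sin^2(\theta/2)$ by a factor at most $\kappa^2$. On the span of $x_1,x_2$, \eqref{eq:rip} gives $\kappa^2\leq e^{\delta/2}$. Theorem~\ref{th:sub} for the normalized vectors $Px_j/\|Px_j\|$, together with \eqref{eq:loglip}, proves \eqref{eq:angle}.

Finally, $\nu/n\leq\delta^2/C_3$ gives $\eta_L\leq\delta\log(eL)$ for $C_3$ large, and $(1-\delta)(eL)^{-\delta}(1+L/2)^{-2}\geq L^{-2-\delta}/8$. The last claim follows from the definition of $\eta_L$.
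\end{proof}

The case $L=1$ of Theorem~\ref{th:sub} also determines the behavior of the orthonormal network of \cite{r3net,hnf}, whose weights are not tied.

\begin{mytheo}\label{th:ortho}
Let the $W^{(l)}$ be independent and uniformly distributed among matrices with orthonormal columns, with any widths $n^{(1)}\geq m$ and $n^{(l)}\geq2n^{(l-1)}$. Put $\alpha_l=n^{(l)}/m$ and $\varepsilon=C\alpha_1^{-1/2}\log(2\alpha_1)$. With probability at least $1-e^{-m}$, for all $L\geq1$ and all $x_1,x_2\in\R^m$,
\[
e^{-\varepsilon}D_L(x_1,x_2)\leq\|\bar y_1^{(L)}-\bar y_2^{(L)}\|^2\leq e^{\varepsilon}D_L(x_1,x_2).
\]
In particular, \eqref{eq:AB} holds with $B=1$, and the best $A$ lies between $cL^{-2}$ and $CL^{-2}$.
\end{mytheo}
\begin{proof}
This network also satisfies \eqref{eq:polar}, so consider distinct unit inputs. Let $s_l$ be the value of $s$ after block $l$. The hyperplanes of block $j$ cut a subspace of dimension at most $m$ into at most $\sum_{i\leq m}\binom{n^{(j)}}{i}\leq(e\alpha_j)^m$ closed cones, on each of which the block is linear. All inputs to block $l$ thus lie in a union of at most $N_l=(e\alpha_l)^{lm}$ subspaces of dimension at most $m$.

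Condition on the earlier blocks, and write $W^{(l)}$ as a Haar matrix times a fixed isometric embedding. If $\alpha_l\geq2C_0$, apply the case $L=1$ of Theorem~\ref{th:sub} to all sums of two of these subspaces, with $t=2\log N_l+2lm$. Since $\alpha_l\geq2^{l-1}$, we have $t\leq Cm\log^2(2\alpha_l)$. Outside an event of probability $e^{-2lm}$, all pairs then satisfy
\[
|\log s_l-\log\Phi(s_{l-1})|\leq C\alpha_l^{-1/2}\log(2\alpha_l).
\]
If $\alpha_l<2C_0$, this inequality holds surely, because \eqref{eq:loss} and Property~\ref{pr:phi} place both $s_l$ and $\Phi(s_{l-1})$ in $[s_{l-1}/2,s_{l-1}]$. By \eqref{eq:loglip}, $|\log s_L-\log\Phi^L(s_0)|$ is at most the sum of these errors. This sum is at most $\varepsilon$, since $\alpha_l\geq2^{l-1}\alpha_1$. The failure probabilities add up to at most $e^{-m}$. The last claim follows from Property~\ref{pr:phi}.
\end{proof}

\subsection{Tightness of the bounds}
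\begin{myremark}[The constant $A_L$ and the effect of noise]
For $x_2=-x_1$, the proof of Theorem~\ref{th:main} shows that the best lower constant is at most $e^{\delta+\eta_L}A_L$. Hence $A_L$ cannot be improved. For unit vectors at distance $\Delta$, \eqref{eq:T} gives
\[
\frac{\Delta}{1+L\Delta/4}\leq\sqrt{D_L}\leq\frac{\Delta}{1+L\Delta/10}.
\]
It was argued in \cite{r3net}, under an assumption on sign patterns, that weak perturbations are transmitted and strong ones are damped. Theorems~\ref{th:sub} and~\ref{th:ortho} prove this for perturbations of the direction, and place the transition at $\Delta\asymp1/L$.
\end{myremark}

\begin{myremark}[Independent Gaussian weights]\label{rem:gauss}
Suppose that all weights in Theorem~\ref{th:main} had independent Gaussian entries. Near a fixed nonzero input the network is then almost surely linear. Up to an isometry, its Jacobian on a $\nu$-dimensional coordinate subspace is a product of $L-1$ Gaussian $n\times n$ matrices and one Gaussian $n\times\nu$ matrix, all independent. By \cite{newman}, the Lyapunov exponents are $\frac12(\log\frac2n+\psi(\frac{n-i+1}2))$ for $i\leq\nu$, where $\psi$ is the digamma function. Since $\psi'(x)\geq1/x$, any constants in \eqref{eq:AB} satisfy $\liminf_{L}L^{-1}\log(B/A)\geq(\nu-1)/n$ almost surely. For $\nu\geq2$, the polynomial bound of Theorem~\ref{th:main} is therefore false for such weights.
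\end{myremark}

For fixed $\delta$, the width $\nu\log(emL/\nu)$ is necessary for reproducing the angles, whatever the architecture and the weights.

\begin{myprop}\label{prop:width}
Let $2\leq\nu\leq m$ and $L\geq1$. Suppose that $f$ maps the $\nu$-sparse unit vectors to $\R^N\setminus\{0\}$, and that $s(f(x_1),f(x_2))$ is always within a factor $3$ of $\Phi^L(s(x_1,x_2))$. Then $N\geq c\nu\log(emL/\nu)$.
\end{myprop}
\begin{proof}
Let $\mathcal X$ be a set of $\nu$-sparse unit vectors with mutual distances at least $1/(2L)$. For each pair, \eqref{eq:T} gives $\gamma L\leq T^L(u)\leq4L$. The normalized outputs thus have mutual distances between $c/L$ and $C/L$, and comparing volumes gives $|\mathcal X|\leq C^N$.

Lifting a maximal $1/(2L)$-separated subset of the unit ball of $\R^{\nu-1}$ to a hemisphere gives such a set with $|\mathcal X|\geq(2L)^{\nu-1}$. For $\nu<m$, there are also at least $(m/4\nu)^{\nu/2}$ sets of $\nu$ indices whose pairwise intersections have fewer than $\nu/2$ elements \cite[Lemma 10.12]{fr}. Their normalized indicator vectors form a second such set. Hence $N\geq c\nu\max(\log(2L),\log(m/4\nu))$, which proves the claim.
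\end{proof}

At fixed width and as $L\to\infty$, Theorem~\ref{th:sub} gives a lower constant $L^{-2-Cd/n-o(1)}$ on $E$. The excess exponent of order $d/n$ is really present.

\begin{myprop}\label{prop:exponent}
Fix $n$ and $E$ as in Theorem~\ref{th:sub}, with $d\geq2$. For every $\epsilon>0$, with probability tending to one as $L\to\infty$,
\[
\inf_{q_1\neq q_2\in E}\frac{\|f_L(q_1)-f_L(q_2)\|^2}{\|q_1-q_2\|^2}\leq L^{-2-2\frac{d-1}{n-d}+\epsilon}.
\]
\end{myprop}
\begin{proof}
Let $d-1<p<n-1$. In this proof constants may depend on $n$, $d$ and $p$.

Consider one step with $F=h$ and $\theta\leq\pi/2$, in the notation of Proposition~\ref{prop:block}. Let $\M$ be the set of $i\leq n/2$ at which the two vectors have opposite signs. Then $s'/s=\|b_{\M^c}\|^2+\cot^2(\theta/2)\|a_\M\|^2$. If $u'>u/\lambda$ with $0<\lambda\leq1$, it follows that $\M$ is nonempty, $\|b_{\M^c}\|\leq\lambda$ and $\|a_\M\|\leq\theta\lambda$.

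Fix a set $\M$ of size $1\leq j\leq n/2$. Given $b$, the vector $a_\M$ is distributed as $(I-b_\M b_\M^\top)^{1/2}$ applied to $j$ components of a uniform unit vector of $\R^{n-1}$. Its density is thus at most $C/\|b_{\M^c}\|$. The two inequalities above hold together with probability at most
\[
C(\theta\lambda)^j\,\E\big[\|b_{\M^c}\|^{-1};\|b_{\M^c}\|\leq\lambda\big]\leq C\theta\lambda^{n-1}.
\]
Summing over $\M$ and integrating the tail gives $\E u'^p\leq u^p(1+C\theta)\leq(u+C)^p$. Angles do not increase along the chain, so Minkowski's inequality gives $(\E u_l^p)^{1/p}\leq u_0+Cl$ after $l$ such steps. For unit vectors at angle at most $\pi/2$, we obtain
\begin{equation}\label{eq:collide}
\Pr\big(\|z^{(L)}(q_1)-z^{(L)}(q_2)\|\leq\rho\big)\leq C\rho^p\big(\|q_1-q_2\|^{-1}+L\big)^p .
\end{equation}

Take $\rho=L^{-\zeta}$ with $1<\zeta<(n-1)/(n-d)$, and say that a pair collides if the event in \eqref{eq:collide} occurs. Let $\mu$ be the uniform probability measure on a cap of angular radius $\pi/4$ in the unit sphere of $E$, and fix $\chi>0$. Pairs at distance at most $r$ have $\mu\otimes\mu$ measure at most $Cr^{d-1}$. Use the trivial bound for distances below $\rho$ and \eqref{eq:collide} for the others. The colliding pairs with $\|q_1-q_2\|\leq L^{-\chi}$ then have expected measure at most
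\begin{equation}\label{eq:near}
C\rho^{d-1}+CL^{-\chi(d-1)}(\rho L)^p .
\end{equation}

On the other hand, $\E s'=\Phi(s)$ and Jensen's inequality give $\E\|z^{(L)}(q_1)-z^{(L)}(q_2)\|^2\leq2\Phi^{L-1}(1)\leq C/L^2$. Integrate against $\mu\otimes\mu$ and apply Markov's inequality. With probability tending to one, some ball of radius $(\log L)/L$ carries half of the image of $\mu$ under $z^{(L)}$. Its intersection with the unit sphere splits into at most $C(\log L/(\rho L))^{n-1}$ pieces of diameter at most $\rho$. By the Cauchy--Schwarz inequality, the colliding pairs have measure at least $c(\rho L/\log L)^{n-1}$.

For $p$ close enough to $n-1$, this exceeds \eqref{eq:near} by a positive power of $L$. With probability tending to one, some pair with $\|q_1-q_2\|>L^{-\chi}$ therefore collides. Since $\sigma$ is $1$-Lipschitz, its ratio of squared distances is at most $L^{-2\zeta+2\chi}$. Take $\chi$ small and $\zeta$ close to $1+(d-1)/(n-d)$.
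\end{proof}

\section{Conclusion}
With norm-preserving random weights, the sign splitter loses distance only at neurons where two inputs have opposite signs. Such neurons become rare as the inputs approach each other, so the errors of successive blocks do not build up. As a result, R3Net is robust and polynomially discriminative at every depth with a width of the order used in compressed sensing. It matches the angles of the infinite-width ReLU network at the optimal width $\Theta(\nu\log(emL/\nu))$. At fixed width, its discrimination constant on a $d$-dimensional subspace, $d\geq2$, decays as $L^{-2-\Theta(d/n)}$. We have not determined the exact value of this exponent, nor the optimal dependence of the width on $\delta$.

\end{document}
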